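# Worst-case trade-offs between level-set tests and cuts for numerical radius computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mitchell's hybrid algorithm computes the numerical radius using two operations: cuts, which solve a Hermitian eigenvalue problem, and level-set tests, which find the unimodular eigenvalues of a pencil. We give nearly matching upper and lower bounds on the accuracy that any combination of these operations can guarantee for matrices of unrestricted order. With $L$ tests and $C\ge4$ cuts, the best deterministic relative error is $2^{-L}C^{-2}$, up to a factor polynomial in $L+\log C$. Thus a uniform grid followed by bisection is essentially optimal. For randomized methods and fixed $L$, the best error is $C^{-2L-2}$, up to a factor $O(\log^4C)$. The lower bounds hold in exact arithmetic, even if every cut returns the whole spectrum with two derivatives and includes an exact local ascent. They do not cover methods that use the non-unimodular eigenvalues of the pencil, or that use eigenvectors for anything beyond these derivatives.

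**Notation:** $\Lambda(\cdot)$ is the spectrum, $T_n$ is the Chebyshev polynomial of degree $n$, and $\log$ is the natural logarithm. We write $\|f\|_{C^2}$ for the largest of the sup norms of $f,f',f''$. The symbols $c,c',c_0,c_1,c_2$ denote positive absolute constants.

## 1 Introduction

For $A\in\mathbb C^{n\times n}$, the solutions of $x_{k+1}=Ax_k$ satisfy $\|x_k\|\le2r(A)^k\|x_0\|$, where

$$r(A)=\max\{|z|:z\in W(A)\},\qquad W(A)=\{x^*Ax:\|x\|=1\},$$

are the *numerical radius* and the *field of values*. This bound on transient growth is one reason to compute $r(A)$.

Cutting-plane methods for this task go back to Johnson [Joh78] and were developed by Uhlig [Uhl09]. Level-set tests were first used for related problems, within bisection [Bye88, BBK89] and then within quadratically convergent iterations [BB90, BS90]. He and Watson [HW97] gave such a test for $r(A)$, and Mengi and Overton [MO05] built a globally convergent method on it. Benner and Mitchell [BM18] later reduced the number of tests for the $\mathcal H_\infty$ norm by adding local optimization.

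Mitchell [Mit23] brought the two approaches together. He proved that, when $W(A)$ is a disk centered at the origin, Uhlig's method needs at least $\pi/\operatorname{arcsec}(1+\tau)\approx\pi/\sqrt{2\tau}$ cuts to reach relative tolerance $\tau$. A single test settles that case, but in his timings a test costs as much as 34 to 205 cuts. His hybrid algorithm switches between the operations, and it used very few tests in his experiments.

This raises the question of what the best possible hybrid can guarantee. Could one or two well-placed tests always remove the $\tau^{-1/2}$ growth in the number of cuts? We answer this for methods that access $A$ only through these two operations, taking the worst case over matrices of all orders.

- **Deterministic methods.** Up to logarithmic factors, $L$ tests divide the required number of cuts by only $2^{L/2}$. With any fixed number of tests, $\tau^{-1/2+o(1)}$ cuts are still necessary.
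- **Randomized methods.** For fixed $L$, the required number of cuts is $\tau^{-1/(2L+2)+o(1)}$.
- **Total cost.** Suppose that a test costs $\kappa\ge2$ cuts, with $\log\kappa=o(\log(1/\tau))$. The best deterministic cost is $(1+o(1))\kappa\log_2(1/\tau)$, which is the cost of bisection. If also $\kappa\to\infty$, randomization reduces the optimal cost by the factor $(2+o(1))\log_2\kappa$.

The closest earlier lower bound is [Mit23, Theorem 4.1], which concerns polygonal approximation of a disk without tests. Classical lower bounds for global optimization [Nov88] allow function evaluations but not level sets. We know of no earlier lower bound that allows both operations. Our upper bounds are elementary, and the randomized one adapts pure adaptive search [ZS92] and selection by sampling [FR75]. The main contribution is the lower bounds.

The usual device of hiding a small spike does not apply directly. An eigenvalue branch that produces a spike is analytic, and a test sees the crossings of every branch. Exact answers obtained far from the spike can therefore reveal it. We use matrices whose eigenvalue branches are all functions of one trigonometric polynomial, and we build that polynomial while the method runs. For randomized methods, we show that this construction preserves volume, so it barely changes the distribution of the input.

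Section 2 defines the model, and Section 3 gives the upper bounds. Section 4 proves lower bounds for a search problem on integer arrays, and Section 5 transfers them to matrices. Section 6 states the resulting trade-offs, and Section 7 concludes.

## 2 Preliminaries

Let

$$H(\theta)=\tfrac12(e^{\mathrm i\theta}A+e^{-\mathrm i\theta}A^*),\qquad h(\theta)=\lambda_{\max}(H(\theta)).$$

Then $r(A)=\max h$. If $r(A)e^{-\mathrm i\theta_\star}\in W(A)$, then $h(\theta)\ge r(A)\cos(\theta-\theta_\star)$. Hence the maximum $l$ of $h$ over $\nu\ge3$ equally spaced angles satisfies

$$l\le r(A)\le l\sec(\pi/\nu)\le l\,(1+\pi^2/\nu^2).\tag{2.1}$$

By [HW97, MO05], $\gamma\in\Lambda(H(\theta))$ if and only if

$$\det\left(\begin{bmatrix}2\gamma I&-A^*\\I&0\end{bmatrix}-e^{\mathrm i\theta}\begin{bmatrix}A&0\\0&I\end{bmatrix}\right)=0.\tag{2.2}$$

**Definition 2.1.** A *method* knows $n$ and accesses $A$ only through the following exact operations, chosen adaptively.

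- A *cut* at $\theta$ returns $h(\theta)$ and a point $z_\theta\in W(A)$ with $\operatorname{Re}(e^{\mathrm i\theta}z_\theta)=h(\theta)$.
- A *test* at $\gamma$ returns the sets $\{\theta:\gamma\in\Lambda(H(\theta))\}$ and $\{\theta:h(\theta)>\gamma\}$.

All other computation is free and need only be Borel measurable. A method *achieves tolerance $\tau$* if its output $\hat r$ satisfies $|\hat r-r(A)|\le\tau r(A)$ for every input. A randomized method must do so with probability at least $2/3$ for every input.

We write $\varepsilon_{\det}(L,C)$ and $\varepsilon_{\rm ran}(L,C)$ for the infima of the tolerances that deterministic and randomized methods can achieve for all orders $n$, using at most $L$ tests and $C$ cuts.

When the unimodular eigenvalues in (2.2) are simple, their eigenvectors give the slope of each crossing. These slopes and the spectrum at one angle determine $\{\theta:h(\theta)>\gamma\}$. This is why we include that set in a test.

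Our lower bounds allow more information. Call $A$ *regular* if $H(\theta)$ has simple eigenvalues for every $\theta$ and $h$ has finitely many critical angles.

**Definition 2.2.** For regular $A$, the *spectral data* at $\theta$ are all eigenvalues of $H(\theta)$ with their first and second derivatives. With *extended answers*:

- a cut at $\theta$ also returns the nearest critical angle of $h$ on each side of $\theta$, and the spectral data at all three angles;
- a test at $\gamma$ also returns the spectral data at every $\theta$ with $\gamma\in\Lambda(H(\theta))$.

An exact local ascent thus costs one cut. Note also that $z_\theta=e^{-\mathrm i\theta}(h(\theta)-\mathrm ih'(\theta))$. Extended answers contain everything used by the level-set, cutting-plane and hybrid iterations of [Mit23], including their Newton steps.

We use the Helton–Vinnikov theorem [HV07] in the form given in [LPR05]. Helton and Spitkovsky [HS12] previously applied it to fields of values.

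**Theorem 2.3 (Helton–Vinnikov).** Let $F(\lambda,X,Y)$ be a real homogeneous polynomial of degree $n$ with $F(1,0,0)=1$. Suppose that $F(\cdot,X,Y)$ has only real roots for all real $X,Y$. Then $F=\det(\lambda I+XB_1+YB_2)$ for some real symmetric $n\times n$ matrices $B_1,B_2$.

## 3 Two simple hybrid algorithms

**Lemma 3.1.** For $C\ge3$,

$$\varepsilon_{\det}(L,C)\le2^{-L}(\sec(\pi/C)-1)\le\pi^22^{-L}C^{-2}.$$

*Proof.* Cut at $C$ equally spaced angles to obtain the bracket (2.1). A test at $\gamma$ decides whether $r(A)>\gamma$, so each test halves the bracket. ∎

The second algorithm uses its tests to discard grid angles without evaluating them.

> **Algorithm 1 (A sampling hybrid).** Input: integers $\nu\ge3$, $s\ge1$, $L\ge0$.
>
> 1. Let $\mathcal G$ be a set of $\nu$ equally spaced angles.
> 2. Repeat $L$ times, stopping if $\mathcal G$ becomes empty:
>    - Cut at a uniformly random subset of $\mathcal G$ of size $\min(s,|\mathcal G|)$.
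>    - Test at the largest value $\gamma$ found so far.
>    - Replace $\mathcal G$ by $\{\theta\in\mathcal G:h(\theta)>\gamma\}$.
> 3. Cut at every remaining angle of $\mathcal G$, and return the largest value found.

**Theorem 3.2.** Algorithm 1 always achieves tolerance $\sec(\pi/\nu)-1$. If $\nu\le s^{L+1}$, its expected number of cuts is at most $(L+1)s$. Moreover,

$$\varepsilon_{\rm ran}\big(L,(L+3)s\big)\le\pi^2s^{-2L-2}\qquad(s\ge3).\tag{3.1}$$

*Proof.* The output is the maximum of $h$ on the grid, so (2.1) applies. In a round that starts with $u\ge s$ angles, order them by value, breaking ties arbitrarily. The expected number ranked above the whole sample is $(u-s)/(s+1)\le u/s$. If $u<s$, no angle survives. Step 3 therefore makes at most $\nu/s^L\le s$ cuts in expectation.

For (3.1), take $\nu=s^{L+1}$ and abort step 3 after $3s$ cuts. By Markov's inequality, the probability of aborting is at most $1/3$. ∎

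**Table 1.** Numbers of cuts that suffice for $\tau=10^{-8}$ on every matrix, evaluated from the formulas above.

| Number of tests $L$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Grid and bisection | 22215 | 15708 | 11108 | 7854 | 5554 |
| Algorithm 1, in expectation | 22215 | 300 | 87 | 52 | 40 |

We now show that neither rate can be substantially improved within its class of methods.

## 4 A search problem on arrays

Let $M$ be even. An array $y=(y_i)_{i\in\mathbb Z/M\mathbb Z}$ with entries in $\{0,\dots,R\}$ is *admissible* if $y_i\ge y_{i\pm1}$ for every even $i$. This inequality holds for any nonnegative combination of indicators of intervals with even endpoints. The task is to find $\max y$ using two operations.

- A *read* at $i$ returns $y_i$.
- A *threshold query* at an integer $\sigma$ reports every $i$ such that $\sigma$ lies between $y_i$ and $y_{i+1}$, inclusive. For each such $i$, it displays $y_{i-1},\dots,y_{i+2}$.

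For an interval of indices $J$, let $J^\circ$ be $J$ without its first two and last two indices.

**Remark 4.1.** If two arrays exceed $\sigma$ throughout $J$ and agree outside $J^\circ$, they give the same answer to a threshold query at $\sigma$. Indeed, no reported pair $\{i,i+1\}$ lies inside $J$, so the displayed entries avoid $J^\circ$.

### 4.1 Deterministic procedures

**Lemma 4.2.** Let $M=(4L+6)(Q+1)$ and $R=2^{L+1}-1$. No deterministic procedure with at most $Q$ reads and $L$ threshold queries finds $\max y$ for every admissible array.

*Proof.* Choose $Q+1$ even centers spaced $4L+6$ apart. About each center, let $J_t$ be the interval of radius $2(L+1-t)$, for $0\le t\le L+1$. A center is *live* as long as no read has fallen in its interval $J_0$.

After $t$ threshold queries, an adversary maintains an admissible array and integers $l,u$ with $u-l=2^{L+1-t}$, such that:

1. the array has maximum $l$ and equals $l$ on $J_t$ for every live center;
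2. changing entries in the live intervals $J_{t+1}$ to any values in $[l,u)$ preserves all previous answers.

Initially the array is zero and $l=0$. Reads are answered from the current array, which preserves both properties.

For a threshold query at $\sigma$, put $v=(l+u)/2$. If $\sigma\ge v$, report nothing and replace $u$ by $v$. If $\sigma<v$, raise all live intervals $J_{t+1}$ to $v$, answer from the new array, and replace $l$ by $v$. Both properties persist, by Remark 4.1 in the second case.

At the end, some center is live and $u-l\ge2$. The current array has maximum $l$. Raising that center by one gives an admissible array with the same answers and maximum $l+1$. ∎

### 4.2 Randomized procedures

As in Yao's method [Yao77], we use a random input. The parameter $m$ will let us treat small and large $L$ together.

**Lemma 4.3.** Given $Q,L\ge0$ and an integer $m\ge1$, put

$$N=L+2m-1,\qquad q=\lfloor Q/m\rfloor+1,\qquad K=8\lceil N/m\rceil,\qquad b=Kq.\tag{4.1}$$

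Let $M=4b^N$ and $R=K^N-1$. Every randomized procedure with at most $Q$ reads and $L$ threshold queries has success probability at most $3/8$ on some admissible array.

*Proof.* Build a tree of depth $N$ whose nodes are intervals with even endpoints. The leaves are single indices, and every other interval $J$ has $b$ disjoint children in $J^\circ$. We can use lengths $w_N=0$ and $w_{t-1}=b(w_t+2)+2$. Since $w_{t-1}+4\le b(w_t+4)$, the root fits in $\mathbb Z/M\mathbb Z$.

Choose a uniformly random path $J_0\supset\dots\supset J_N$ and independent uniform digits $a_1,\dots,a_N\in\{0,\dots,K-1\}$. Set

$$y^{(t)}=\sum_{i=1}^ta_iK^{N-i}\mathbf 1_{J_i},\qquad l_t=\sum_{i=1}^ta_iK^{N-i},\qquad y=y^{(N)}.$$

Then $\max y=l_N$. We have $l_t\le y<l_t+K^{N-t}$ on $J_t$, and $y=y^{(t)}$ outside $J_{t+1}$.

Fix the procedure's random choices. Divide its run into epochs $t=0,\dots,N-1$, treating the operations in epoch $t$ as follows.

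- A read outside $J_{t+1}$ is answered from $y^{(t)}$. The epoch ends after $q$ such reads.
- A read inside $J_{t+1}$ ends the epoch and is carried over to the next one. We call the epoch *lucky*.
- A threshold query at $\sigma$ ends the epoch. If $l_{t+1}\le\sigma<l_{t+1}+K^{N-t-1}$, the epoch is lucky and the query is carried over. Otherwise it is answered from $y^{(t+1)}$.

These answers are correct for $y$. For $\sigma<l_{t+1}$ this follows from Remark 4.1, and for $\sigma\ge l_{t+1}+K^{N-t-1}$ both arrays report nothing.

Condition on $(J_i,a_i)_{i\le t}$. This determines the history before epoch $t$. It also determines the list of operations that epoch $t$ follows until it ends, consisting of at most $q$ reads and one threshold query. So the epoch is lucky with conditional probability at most $q/b+1/K=2/K$.

At most $L+\lfloor Q/q\rfloor\le L+m-1$ epochs can end without being lucky. Completing all $N$ epochs therefore requires at least $m$ lucky ones. By Markov's inequality, this has probability at most $2N/(Km)\le1/4$.

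Otherwise the procedure halts before completing the last epoch. Neither this event nor the output on it depends on $a_N$. The probability that it occurs with output $l_N$ is thus at most $1/K\le1/8$. Averaging over the procedure's random choices completes the proof. ∎

## 5 From arrays to matrices

This section proves the following reduction.

**Theorem 5.1.** There is an absolute constant $c_0$ with the following property. Let $M\ge8$ and $n$ be even, let $R\ge1$, and suppose that

$$n\ge c_0M(L+1)\log^2\!\big(M(R+1)(L+1)\big),\qquad4(R+1)n^2\tau<1.\tag{5.1}$$

Suppose that a method with extended answers achieves tolerance $\tau$ on all regular $n\times n$ matrices, using at most $L$ tests and $C$ cuts. Then a procedure with at most $L$ threshold queries and $6(C+1)$ reads finds the maximum of every admissible array. The procedure is deterministic if the method is. Otherwise it succeeds with probability greater than $1/2$ on every admissible array.

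### 5.1 Matrices governed by one polynomial

**Lemma 5.2.** Let $n$ be even, and let $w$ be a real $\pi$-periodic trigonometric polynomial of degree at most $n$ with $|w|<1$. There is an $A\in\mathbb C^{n\times n}$ such that

$$\det(\lambda I-H(\theta))=2^{1-n}\big(T_n(\lambda)-w(\theta)\big).\tag{5.2}$$

The eigenvalues of $H(\theta)$ are simple and equal to $\psi_j(w(\theta))$, where $\psi_1>\dots>\psi_n$ are the inverse branches of $T_n$ on $(-1,1)$. In particular, $T_n(r(A))=\max w$.

*Proof.* Write $X=\cos\theta$ and $Y=\sin\theta$. The right side of (5.2) is a sum of monomials in $\lambda,X,Y$ of even degree at most $n$. Multiplying them by powers of $X^2+Y^2$ gives a homogeneous polynomial $F$ of degree $n$ that is monic in $\lambda$.

For $|v|<1$, the equation $T_n(\lambda)=v$ has $n$ simple real roots. By homogeneity, Theorem 2.3 applies to $F$. Take $A=-B_1+\mathrm iB_2$, so that $H(\theta)=-B_1\cos\theta-B_2\sin\theta$. The last assertion holds because $\psi_1(v)=\cos(n^{-1}\arccos v)$ is increasing. ∎

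These matrices satisfy $\cos(\pi/n)<h<1$, so their fields of values are nearly disks.

We now use the variable $x=M\theta/\pi\in\mathbb R/M\mathbb Z$, with $|x-x'|$ denoting circular distance. Let $\mathcal T_D$ be the space of real trigonometric polynomials in $2\pi x/M$ of degree at most $D$. For $g\in\mathcal T_D$ with $2D\le n$ and $|g|<R+1$, let $A[g]$ be a matrix given by Lemma 5.2 for

$$w(\theta)=g(M\theta/\pi)/(R+1).$$

Call $(g(x),g'(x),g''(x))$ the *jet* of $g$ at $x$.

**Remark 5.3.** Suppose that all critical points of $g$ are nondegenerate. Then $A[g]$ is regular, and its extended answers are determined as follows.

A cut at $x$ requires only the jet at $x$ and the neighboring critical points with their jets. A test at $\gamma$ requires only the solutions of

$$g(x)=v,\qquad v=(R+1)T_n(\gamma),\tag{5.3}$$

their jets, and the value of $g$ at one point. Indeed, these data determine the sign of $g-v$ everywhere. The set $\{h>\gamma\}$ corresponds to $\{g>v\}$ if $\gamma>\cos(\pi/n)$, and it is the whole circle otherwise.

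### 5.2 Encoding an array

Let $\beta$ be the convolution of the uniform probability densities on $[-1/(8i^2),1/(8i^2)]$ for $i\ge1$. It is even and supported in $[-\frac14,\frac14]$. Its Fourier transform is a product of sinc factors, and at frequency $t$ those with $i\le\sqrt{|t|}/4$ have modulus at most $1/2$. Thus

$$|\hat\beta(t)|\le2^{-\lfloor\sqrt{|t|}/4\rfloor}.\tag{5.4}$$

Put $\varphi=\mathbf 1_{[-1/2,1/2]}*\beta$, and let $\varphi_j(x)=\varphi(x-j)$, extended periodically. These smooth functions sum to one. Each $\varphi_j$ equals one for $|x-j|\le\frac14$, vanishes for $|x-j|\ge\frac34$, and is monotone in between. Define

$$f_y(x)=\tfrac18\cos\pi x+\sum_jy_j\varphi_j(x),\qquad I_i=[i-\tfrac14,\,i+\tfrac54].$$

On $I_i$, the function $f_y$ depends only on $y_i$ and $y_{i+1}$.

**Lemma 5.4.** Let $y$ be admissible and $\|g-f_y\|_{C^2(I_i)}<\frac18$. Then $g$ has exactly two critical points $\zeta_i,\zeta_{i+1}$ in $I_i$. They are nondegenerate, and $|\zeta_j-j|<\frac14$ and $|g(\zeta_j)-y_j|<\frac14$ for $j=i,i+1$.

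*Proof.* On $[j-\frac14,j+\frac14]$ we have $f_y=y_j+\frac18\cos\pi x$, so $|f_y''|\ge\pi^2/(8\sqrt2)$. At the two endpoints, $f_y'$ has opposite signs and modulus $\pi/(8\sqrt2)$.

On $[i+\frac14,i+\frac34]$, admissibility makes $\sum_jy_j\varphi_j$ monotone in the same direction as $\cos\pi x$. Hence $|f_y'|\ge\pi/(8\sqrt2)$ there. All these lower bounds exceed $\frac18$, and the assertions follow. ∎

The next lemma lets us insert an entry of $y$ without altering earlier answers.

**Lemma 5.5.** Let $k,S\ge1$ be integers, let $u_j$ be the Fourier partial sum of $\varphi_j$ of degree $k^2M$, and put $D=M(k^2+4kS)$. There are absolute constants $c_1,c_2$ such that the following hold with $\eta=c_1MS^3e^{-c_2k}$.

1. $\|u_j-\varphi_j\|_{C^2}\le\eta$.
2. Suppose that a finite set $Z$ satisfies
$$|z-j|\ge\tfrac74\quad(z\in Z),\qquad\sum_{z\in Z}\frac1{|z-j|}\le S.\tag{5.5}$$
Then there is a $p_{j,Z}\in\mathcal T_D$ with zero jet at every point of $Z$ and $\|p_{j,Z}-u_j\|_{C^2}\le\eta$.

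*Proof.* Summing the Fourier tail using (5.4) gives $\|u_j-\varphi_j\|_{C^2}\le c'e^{-ck}$, which proves the first assertion.

For $z\in Z$, let $m_z=\lceil2M/|z-j|\rceil$ and define

$$P_z(x)=\left(\frac{\sin(m_z\pi(x-z)/M)}{m_z\sin(\pi(x-z)/M)}\right)^{2k},\qquad B=\prod_{z\in Z}(1-P_z)^2,\qquad p_{j,Z}=u_jB.$$

The polynomial $P_z$ has degree $k(m_z-1)\le2kM/|z-j|$, so $p_{j,Z}\in\mathcal T_D$. Also $0\le P_z\le1=P_z(z)$. Hence $0\le B\le1$, and $B$ has a zero of order at least four at each $z\in Z$.

On the support of $\varphi_j$ we have $|x-z|\ge|z-j|/2$, and therefore

$$P_z(x)\le\left(\frac M{2m_z|x-z|}\right)^{2k}\le4^{-k}.$$

Since (5.5) implies $|Z|\le MS/2$, it follows that $1-B\le MS4^{-k}$ on that support. Consequently,

$$|u_j-p_{j,Z}|\le|u_j-\varphi_j|+\varphi_j(1-B)\le c'e^{-ck}+MS4^{-k}.$$

By Bernstein's inequality, each differentiation multiplies this bound by at most $2\pi D/M=2\pi(k^2+4kS)$. Absorbing powers of $k$ into the exponential proves the second assertion. ∎

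### 5.3 Simulating a method

We may assume $C+1\le M$, since otherwise the procedure can read the whole array. Put

$$\Gamma=\lceil4+2\log M\rceil,\qquad S=(3L+4)\Gamma.$$

Let $k$ be the least positive integer for which the quantities in Lemma 5.5 satisfy

$$MR\eta\le\frac1{320(2D+1)}.\tag{5.6}$$

Then $k=O(\log(M(R+1)(L+1)))$, so $2D\le n$ if $c_0$ is large enough.

The procedure maintains a polynomial $g\in\mathcal T_D$, a set of *installed* indices, and a *record* consisting of a finite set $Z$ and the jets of $g$ on $Z$. Initially nothing is installed or recorded, and

$$g=\tfrac18\cos\pi x+\xi.$$

For a deterministic method, $\xi=0$. For a randomized method, $\xi$ is drawn uniformly and independently from

$$\mathcal B=\{\xi\in\mathcal T_D:\|\xi\|_{C^2}<\tfrac1{32}\}.$$

There are two basic actions.

- To *install* an index $j$ that is not yet installed, obtain $y_j$ and add $y_jp_{j,Z}$ to $g$. This takes one read, unless a threshold query has displayed $y_j$.
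- To *open* $I_i$, install $i-1,\dots,i+2$ and then record the critical points $\zeta_i,\zeta_{i+1}$ of $g$.

Installation changes no recorded jet. By (5.6), the current $g$ always satisfies

$$\Big\|g-\tfrac18\cos\pi x-\sum_{j\text{ installed}}y_j\varphi_j\Big\|_{C^2}\le\tfrac1{32}+2MR\eta<\tfrac18.\tag{5.7}$$

So Lemma 5.4 applies on an interval from the time it is opened.

The procedure first simulates one extra cut at $0$, which supplies the value needed in Remark 5.3. It then runs the method and handles its operations as follows.

**A cut at $x$.** Let

$$U(j)=\sum_{x'}\frac1{\max(1,|x'-j|)},$$

where the sum runs over all cuts so far, including $x$. First install every $j$ with $U(j)>\Gamma$. Then open $I_{i-1}$ and $I_i$, where $i$ is an integer nearest to $x$. Finally record $x$, and answer using Remark 5.3.

**A test at $\gamma$.** Make a threshold query at an integer nearest to the level $v$ in (5.3). Open $I_i$ for every reported $i$. In each corresponding interval $[\zeta_i,\zeta_{i+1}]$, record the unique solution of $g=v$ if there is one. Answer using Remark 5.3.

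When the method halts, project its output onto $[0,1]$ to obtain $\hat r$. Return an integer nearest to $(R+1)T_n(\hat r)$.

For the analysis only, install all remaining indices after the method halts, and call the resulting polynomial $g^\star$.

**Lemma 5.6.** Condition (5.5) holds at every installation. The procedure uses at most $L$ threshold queries and $6(C+1)$ reads. Its answers to the method are exactly the extended answers for $A[g^\star]$. If the method's output is accurate to tolerance $\tau$ for that matrix, the procedure returns $\max y$.

*Proof.* Every recorded point lies in an opened interval $I_i$, and $i-1,\dots,i+2$ are installed. Its distance from every uninstalled index is therefore at least $7/4$.

For an uninstalled $j$, the recorded cut points contribute at most $\Gamma$ to the sum in (5.5). This is because $j$ is installed before a cut that would violate this bound is recorded. An interval of length one contains at most $3(L+1)$ of the other recorded points, since it meets at most three of the $I_i$. These points contribute at most

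$$6(L+1)\sum_{d=1}^{M/2}\frac1d\le3(L+1)\Gamma.$$

This proves (5.5).

Each cut adds at most $\Gamma$ to $\sum_jU(j)$, so at most $C+1$ indices ever satisfy $U(j)>\Gamma$. Opening two adjacent intervals takes at most five reads, and tests take none. This proves the operation counts.

By (5.7), Lemma 5.4 applies to $g^\star$ on every $I_i$. All recorded jets are jets of $g^\star$. In particular, recorded critical points and their values are unchanged, so all cuts were answered correctly.

Now consider a test at level $v$. If $g^\star=v$ has a solution in $[\zeta_i,\zeta_{i+1}]$, then $v$ is within $1/4$ of the interval between $y_i$ and $y_{i+1}$. Thus the threshold query reported $i$. For every reported $i$, both $g^\star$ and the polynomial held at the time of the test are strictly monotone on $[\zeta_i,\zeta_{i+1}]$, with the same endpoint values. One has a solution there exactly when the other does, and that solution was recorded. So all tests were answered correctly.

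Finally, $(R+1)T_n(r(A[g^\star]))=\max g^\star$, which is within $1/4$ of $\max y$. Since $|T_n'|\le n^2$ on $[-1,1]$, an accurate output adds an error of at most $(R+1)n^2\tau<1/4$. Rounding gives $\max y$. ∎

This proves Theorem 5.1 for deterministic methods.

### 5.4 Randomized methods

The polynomial $g^\star$ depends on the method's random choices $\omega$, while the method's guarantee applies only to inputs chosen independently of $\omega$. The next lemma resolves this. Its change of variables is the one behind the Kac–Rice formula [AW09].

**Lemma 5.7.** For fixed $y$ and $\omega$, the map $\xi\mapsto g^\star$ from $\mathcal B$ into $\mathcal T_D$ is injective and preserves Lebesgue measure.

*Proof.* Fix a Euclidean structure on $\mathcal T_D$. The construction is a bounded sequence of steps of three types:

- (a) add $y_jp_{j,Z}$ to $g$;
- (b) record the jet at a specified point;
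- (c) record the unique solution of $g^{(d)}(x)=v$ in a specified interval, with its jet, where $d\in\{0,1\}$.

With $y$ and $\omega$ fixed, the record and the step number determine the next step. In particular, the record shows whether a requested solution exists and whether it already belongs to $Z$. We omit steps that would record nothing new. All maps involved are Borel.

We always have $|Z|\le(L+2)M$, so $3|Z|\le2D+1$. By trigonometric Hermite interpolation, the jet conditions on $Z$ are linearly independent. For a given record, let $V$ be the affine space of polynomials with the recorded jets.

We prove by backward induction that the remaining steps map the possible current polynomials injectively into $V$ and preserve Lebesgue measure on $V$. This is trivial when no steps remain.

A step of type (a) is a fixed translation of $V$. A step of type (b) divides $V$ into parallel affine subspaces, one for each value of the new jet. The induction hypothesis applies in each subspace, and Fubini's theorem gives the claim.

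For a step of type (c), let $I_i$ be the opened interval concerned, and set

$$\Omega=\{g\in V:\|g-f_y\|_{C^2(I_i)}<\tfrac18\}.$$

This open subset of $V$ contains every possible current polynomial and its final image. By Lemma 5.4, each $g\in\Omega$ has a unique requested solution $x(g)\notin Z$, and $g^{(d+1)}(x(g))\ne0$.

Let $E_x$ be the functional $p\mapsto p^{(d)}(x)$ on the direction space of $V$. It is nonzero for $x\notin Z$. By the implicit function theorem, the differential of $x(g)$ is $-E_x/g^{(d+1)}(x)$. The coarea formula therefore gives, for every Borel set $X\subset\Omega$,

$$\operatorname{vol}_V(X)=\int\left(\int_{X\cap\{g^{(d)}(x)=v\}}\frac{|g^{(d+1)}(x)|}{\|E_x\|}\,dg\right)dx.$$

The inner integral is over part of a hyperplane in $V$. Apply Fubini's theorem there to the other two entries of the jet. Let $a$ denote the outcome of the step, consisting of $x$ and its jet, and let $V_a$ be the corresponding affine subspace. We obtain

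$$\operatorname{vol}_V(X)=\int\mu(a)\operatorname{vol}_{V_a}(X\cap V_a)\,da.\tag{5.8}$$

The weight $\mu(a)$ depends only on $a$, because $g^{(d+1)}(x)$ is part of the jet.

The sets $\Omega\cap V_a$ are disjoint. By induction, the remaining steps send the possible polynomials in each of them injectively into the same set and preserve $\operatorname{vol}_{V_a}$. Formula (5.8) completes the induction. The empty record gives the lemma. ∎

*Completion of the proof of Theorem 5.1.* Fix $y$ and let

$$\mathcal B_y=\tfrac18\cos\pi x+\sum_jy_ju_j+\Big(1+\frac1{10(2D+1)}\Big)\mathcal B.$$

This ball does not depend on $\omega$. By (5.6), it contains every possible $g^\star$, and all its elements are at $C^2$ distance less than $1/8$ from $f_y$. Since $\dim\mathcal T_D=2D+1$, its volume is at most $e^{1/10}\operatorname{vol}(\mathcal B)$.

Let $X_\omega$ be the set of $g\in\mathcal B_y$ for which the method with choices $\omega$ fails on $A[g]$. Each fixed input has failure probability at most $1/3$, so $\mathbb E_\omega\operatorname{vol}(X_\omega)\le\operatorname{vol}(\mathcal B_y)/3$. By Lemmas 5.6 and 5.7, the procedure fails with probability at most

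$$\Pr(g^\star\in X_\omega)\le\frac{\mathbb E_\omega\operatorname{vol}(X_\omega)}{\operatorname{vol}(\mathcal B)}\le\frac{e^{1/10}}3<\frac12.\qquad∎$$

## 6 The trade-offs

**Theorem 6.1.** Let $L\ge0$ and $C\ge4$.

(i) For deterministic methods,

$$\frac{c\,2^{-L}}{C^2(L+\log C)^8}\le\varepsilon_{\det}(L,C)\le\frac{\pi^22^{-L}}{C^2}.$$

The lower bound already holds for matrices of a single order $n=O(C(L+\log C)^4)$.

(ii) There are $c_L,c_L'>0$, depending only on $L$, such that

$$\frac{c_L}{C^{2L+2}\log^4C}\le\varepsilon_{\rm ran}(L,C)\le\frac{c_L'}{C^{2L+2}}.$$

(iii) Uniformly in $L$ and $C$,

$$\log\frac1{\varepsilon_{\rm ran}(L,C)}=\Theta\left((L+1)\log\Big(2+\frac C{L+1}\Big)\right).$$

All lower bounds on the error hold even for methods that receive extended answers and need only work on regular matrices.

*Proof.* Put $Q=6(C+1)$. In each application of Theorem 5.1, take the least even $n$ satisfying the first condition in (5.1).

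For (i), take $M$ and $R$ from Lemma 4.2. Then $n=O(C(L+\log C)^4)$. By that lemma, the second condition in (5.1) must fail, so every achievable tolerance is at least $2^{-L-3}n^{-2}$. The upper bound is Lemma 3.1.

For randomized methods, take $M$ and $R$ from Lemma 4.3. Since $K\le b$ and $L+1\le N$, we have $n=O(b^NN^3\log^2b)$. The same argument gives, for every integer $m\ge1$ and with the parameters (4.1),

$$\varepsilon_{\rm ran}(L,C)\ge\frac c{K^{3N}q^{2N}N^6\log^4(Kq)}.\tag{6.1}$$

For $m=1$, we have $N=L+1$, $K=8(L+1)$ and $q=6C+7$. This gives the lower bound in (ii). The upper bound follows from (3.1) with $s=\lfloor C/(L+3)\rfloor$ when $s\ge3$, and from Lemma 3.1 for the remaining values of $C$.

For $m=L+1$, we have $N=3L+1$, $K\le24$ and $q\le7(2+C/(L+1))$. Then (6.1) gives the upper estimate for the logarithm in (iii). The lower estimate follows from (3.1) when $C/(L+1)$ exceeds a sufficiently large absolute constant. Otherwise it follows from Lemma 3.1, which gives error at most $2^{-L-1}$. ∎

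With extended answers, $n+1$ cuts at angles distinct modulo $\pi$ determine $\det(\lambda I-H(\theta))$, and hence $r(A)$. So in that model, the order in (i) cannot be taken smaller than $C$. The randomized lower bound (ii) uses much larger matrices, of order about $C^{L+1}\log^2C$.

We finish with the quantity that a hybrid algorithm is designed to reduce.

**Corollary 6.2.** Let a cut cost $1$ and a test cost $\kappa\ge2$, and put $T=\log_2(1/\tau)$. Suppose that $\tau\to0$ and $\log\kappa=o(T)$, which includes the case of fixed $\kappa$. The least worst-case cost of achieving tolerance $\tau$ for matrices of all orders is

$$(1+o(1))\,\kappa T\quad\text{for deterministic methods},$$

$$\Theta\Big(\frac{\kappa T}{\log\kappa}\Big)\quad\text{for randomized methods}.$$

If also $\kappa\to\infty$, the randomized cost is $(1+o(1))\,\kappa T/(2\log_2\kappa)$.

*Proof.* Four cuts and $\lceil T\rceil$ tests suffice by Lemma 3.1. Conversely, a deterministic method of cost $P\le2\kappa T$ uses at most $P/\kappa$ tests and $2\kappa T$ cuts. Theorem 6.1(i) gives $P/\kappa\ge T-2\log_2\kappa-O(\log T)$.

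For the randomized upper bounds, use (3.1) with the least $L$ such that $\pi^2s^{-2L-2}\le\tau$. Then $L\le(T+4)/(2\log_2s)$, and the cost is at most $\kappa L+(L+3)s$. Take $s=\lceil\kappa\rceil+1$ in general, and $s=\lceil\kappa/\log\kappa\rceil$ when $\kappa\to\infty$.

A randomized method of cost $P$ uses at most $L=\lfloor P/\kappa\rfloor+2$ tests and $C=\lceil\kappa L\rceil$ cuts. Theorem 6.1(iii) gives $T=O(L\log\kappa)$. Since $T/\log\kappa\to\infty$, this proves the general lower bound.

If $\kappa\to\infty$, fix $0<\delta\le1$ and apply (6.1) with $m=\lceil\delta L\rceil$. Then $N\le(1+2\delta)L+1$, $K=O(1/\delta)$ and $q=O(\kappa/\delta)$. Taking logarithms gives $T\le(2+o(1))N\log_2\kappa$. Therefore

$$P\ge\kappa(L-2)\ge\frac{1-o(1)}{1+2\delta}\cdot\frac{\kappa T}{2\log_2\kappa}.$$

Since $\delta$ is arbitrary, the result follows. ∎

## 7 Conclusion

For a fixed cost ratio and matrices of unrestricted order, no deterministic combination of cuts, level-set tests and local ascents improves on the leading term of the worst-case cost of bisection. By Theorem 6.1(i), matrices of order $O(\log^5(1/\tau))$ already show this. The small operation counts observed in [Mit23] therefore cannot become a guarantee for all matrices through a better deterministic switching rule. Random sampling does improve the guarantee, and for every fixed number of tests, Algorithm 1 has the best possible exponent.

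These are worst-case results for the operations in Definitions 2.1 and 2.2. On the matrices (5.2), the complete spectrum of one pencil and one further value determine $w$, so our examples do not constrain methods that use non-unimodular eigenvalues. We have not determined the trade-off for such methods, nor the exact logarithmic factors in Theorem 6.1.
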